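# Adam Learns Data-Adaptive Splines: Implicit Bias in Least Squares Regression with Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which interpolant Adam selects when both layers of a width-$n$ shallow ReLU network are trained on the mean squared error. We consider initial learning rates between $n^{-1}$ and $n^{-1/2}$, a decaying schedule, and momentum parameters that include the usual defaults. The initial residuals must have one sign, which an $O(1/n)$ shift of the output weights always ensures. For univariate regression, the trained function converges at a polynomial rate to the interpolant with the smallest weighted 2-norm of the second derivative, up to a linear adjustment of the data. The weight is explicit. Unlike the weight for gradient descent, it depends on the training inputs and vanishes at the boundary of the data. We obtain the corresponding result in every dimension, and we describe the training trajectory for arbitrary hyperparameters. We also show that AdamW with a constant learning rate and vanishing label noise selects the same function. For smooth targets on $M$ equispaced points, this function has squared error $O(M^{-6})$, whereas the natural cubic spline of gradient descent generically has squared error $\Omega(M^{-5})$.

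## 1. Introduction

An overparametrized network can fit its training data in many ways, so its predictions elsewhere depend on the optimizer. For gradient descent on wide shallow ReLU networks this dependence is understood. Jin and Montúfar (2023) showed that the trained function minimizes a weighted 2-norm of its curvature, and they computed the weight from the initialization distribution. They left open the function space description of other optimizers, Adam among them.

For Adam (Kingma and Ba, 2015), even a parameter space description has been missing. Gradient descent keeps its updates in a fixed subspace, which forces it to find a minimum norm interpolant. Adam rescales each coordinate by a factor that depends on the whole history, so no such subspace is available in general. The known characterizations of its bias concern margins in classification, sharpness under gradient noise, or a norm constraint under weight decay. They do not identify the interpolant chosen in least squares regression.

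We find that an exact description exists when the learning rate is large. ReLU activations are nonnegative, and this causes all output weights to oscillate in step with one another. The oscillation dominates Adam's second moment estimates and fixes their ratios. The labels are then fitted by a linear method with an explicit preconditioner. The required range $n^{-1}\ll\eta\ll n^{-1/2}$ contains the default $\eta=10^{-3}$ when $10^3\ll n\ll10^6$.

Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 treats the dynamics in parameter space, and Section 5 passes to function space. The proofs are in the appendices.

## 2. Notation and Problem Setup

For $x\in\mathbb R^d$ and $w=(W,b)\in\mathbb R^{d+1}$, let $\phi_x(w)=[\langle W,x\rangle+b]_+$. The network is
$$f(x,\theta)=\sum_{i=1}^n a_i\,\phi_x(w_i)+b^{(2)}.$$
The $w_i$ are initialized as independent copies of a sub-Gaussian vector $(\mathcal W,\mathcal B)$ with law $\mu$. The output parameters are $n^{-1/2}$ times i.i.d. centered sub-Gaussian variables, independent of the $w_i$. We call the resulting function $f^{\rm init}$. We also allow anti-symmetrical initialization (ASI; Zhang et al., 2020). There the units come in identical pairs with opposite output weights and $b^{(2)}=0$, so that $f^{\rm init}\equiv0$.

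The data are inputs $\mathcal X=(x_1,\dots,x_M)$ and labels $y\in\mathbb R^M$, and the loss is the mean squared error. Write $\phi=(\phi_{x_1},\dots,\phi_{x_M})^T$. A unit is *live* if $\phi(w_i)\ne0$ at initialization. We assume throughout that:

- each $\langle\mathcal W,x_j\rangle+\mathcal B$ has a bounded density;
- the functions $\phi_{x_1},\dots,\phi_{x_M}$ are linearly independent in $L^1(\mu)$.

Both hold for distinct inputs under Gaussian or uniform initialization. Define
$$m=\mathbb E_\mu\phi,\qquad \psi=\frac{\phi}{\langle\phi,m\rangle},\qquad k(x)=\mathbb E_\mu[\phi_x\psi],\qquad K=\mathbb E_\mu[\phi\psi^T],\tag{1}$$
with $0/0=0$. The entries of $m$ are positive, so $\psi$ is bounded. The matrix $K$ is symmetric and positive definite, and $Km=m$. Hence
$$(\mathcal Iy)(x)=\langle k(x),K^{-1}y\rangle$$
interpolates $y$ on $\mathcal X$.

We train **all** parameters by full-batch Adam, with bias correction and with the stabilizing constant set to zero. A parameter with gradient history $g_0,\dots,g_t$ changes at step $t$ by
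$$-\eta\tau_t\frac{\hat p_t}{\sqrt{\hat v_t}},\qquad \hat p_t=\frac{\sum_{k\le t}\beta_1^{t-k}g_k}{\sum_{k\le t}\beta_1^{t-k}},\qquad \hat v_t=\frac{\sum_{k\le t}\beta_2^{t-k}g_k^2}{\sum_{k\le t}\beta_2^{t-k}}.$$
Here $(\tau_t)$ is the schedule, with $\tau_0=1$. We write $f_t=f(\cdot,\theta_t)$. Our *standard setting* is
$$\frac34\le\beta_1<1,\qquad \frac{1+\beta_1}2\le\beta_2<1,\qquad \tau_t=\Big(\sum_{k=0}^t\beta_2^{-k}\Big)^{-1/2}.\tag{2}$$
It includes $(\beta_1,\beta_2)=(0.9,0.999)$ and $(0.9,0.95)$. The schedule behaves like $1/\sqrt{t+1}$ at first and has an exponential tail. It is the slowest decay for which $\tau_t/\sqrt{\hat v_t}$ never increases, whatever the gradients. This is the monotonicity property discussed by Reddi et al. (2018).

Except in Theorem 5, training starts with all residuals $f_0(x_j)-y_j$ negative. For positive labels under ASI this holds automatically. Otherwise we first subtract $\omega/n$ from the output weight of each live unit, with $\omega=O_p(1)$ large enough. This *offset* is negligible next to the size $n^{-1/2}$ of those weights, and $\omega$ does not appear in any limit.

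Throughout, $D\subset\mathbb R^d$ is an arbitrary compact set containing the training inputs, and $|\cdot|$ is the Euclidean norm.

## 3. Main Results

### 3.1 Univariate Regression

Let $x_1<\dots<x_M$, $M\ge2$, and $S=[x_1,x_M]$. If $(\mathcal W,\mathcal B)$ has density $p$, set
$$q_\pm(x)=\int_{\pm W>0}W^2\,p(W,-Wx)\,dW,\qquad P_\pm(x)=\sum_{j=1}^Mm_j\,[\pm(x_j-x)]_+.$$

**Theorem 1 (Implicit bias of Adam for univariate regression).** *Assume (2), let $\eta=n^{-\ell}$ with $\frac12<\ell<1$, and suppose that $q_\pm$ are continuous and positive on $S$. There are $u,v\in\mathbb R$, depending linearly on $y-f^{\rm init}(\mathcal X)$, such that Adam on the adjusted labels $y_j-ux_j-v$ converges to a parameter $\theta^*$ with*
$$\sup_{x\in S}|f(x,\theta^*)-f^{\rm init}(x)-h^*(x)|=O_p(n^{-c})$$
*for some $c>0$. Here $h^*$ is the unique solution of*
$$\min_{h\in C^2(S)}\int_S\frac{h''(x)^2}{\zeta(x)}\,dx\quad\text{subject to}\quad f^{\rm init}(x_j)+h(x_j)=y_j-ux_j-v\ \text{ for all }j,$$
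*where*
$$\zeta(x)=\frac{q_+(x)}{P_+(x)}+\frac{q_-(x)}{P_-(x)}.\tag{3}$$

The linear adjustment plays the same role as for gradient descent. Theorem 3(a) below gives the limit without it.

**Proposition 2 (Common initializations).**

*(a) For independent $\mathcal W\sim\mathcal N(0,\sigma_w^2)$ and $\mathcal B\sim\mathcal N(0,\sigma_b^2)$, we have $q_+=q_-\propto(\sigma_b^2+\sigma_w^2x^2)^{-3/2}$ and $m_j\propto(\sigma_b^2+\sigma_w^2x_j^2)^{1/2}$.*

*(b) For independent $\mathcal W\sim{\rm Unif}(-a_w,a_w)$ and $\mathcal B\sim{\rm Unif}(-a_b,a_b)$ with $a_b\ge a_w\max_j|x_j|$, the function $q_+=q_-$ is constant on $S$, and $m_j\propto3a_b^2+a_w^2x_j^2$. Between consecutive inputs, $h^*$ is a linear combination of $1$, $x$, $x^2$, $P_+\log P_+$ and $P_-\log P_-$.*

### 3.2 Multivariate Regression

Suppose that $(\mathcal V,\mathcal C)=(\mathcal W,-\mathcal B)/|\mathcal W|$ has a density $p_{\mathcal V,\mathcal C}$ on $\mathbb S^{d-1}\times\mathbb R$. Let $H$ be the set of $(V,c)$ for which the hyperplane $\langle V,x\rangle=c$ has training inputs strictly on both sides. Set
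$$q(V,c)=p_{\mathcal V,\mathcal C}(V,c)\,\mathbb E\big(|\mathcal W|\;\big|\;\mathcal V=V,\ \mathcal C=c\big),\qquad P(V,c)=\sum_jm_j[\langle V,x_j\rangle-c]_+,$$
$$\zeta(V,c)=\frac{q(V,c)}{P(V,c)}+\frac{q(-V,-c)}{P(-V,-c)}\quad\text{for }(V,c)\in H.$$
We consider functions
$$h(x)=\int_H\alpha(V,c)\,[\langle V,x\rangle-c]_+\,dV\,dc+\text{an affine function},\tag{4}$$
where $\alpha$ is integrable and even. Up to a constant factor, $\alpha$ is the Radon transform of $(-\Delta)^{(d+1)/2}h$ (Ongie et al., 2020).

**Theorem 3 (Implicit bias of Adam for multivariate regression).** *Assume (2) and let $\eta=n^{-\ell}$ with $\frac12<\ell<1$.*

*(a) On the original data, Adam converges to a parameter $\theta^*$, and for some $c>0$,*
$$\sup_{D}\big|f(\cdot,\theta^*)-f^{\rm init}-\mathcal I\big(y-f^{\rm init}(\mathcal X)\big)\big|=O_p(n^{-c}).$$

*(b) Suppose also that $q$ exists and is positive almost everywhere on $H$. After an affine adjustment of the labels, $\mathcal I(y-f^{\rm init}(\mathcal X))$ is the unique minimizer of*
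$$\int_H\frac{\alpha(V,c)^2}{\zeta(V,c)}\,dV\,dc$$
*among all $h$ of the form (4) for which $f^{\rm init}+h$ fits the adjusted data.*

The restrictions in (2) serve only to prove that the data get fitted. For any hyperparameters, the network is at each step the minimal interpolant of its own current predictions.

**Theorem 4 (Training trajectory).** *Let $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, let the schedule be arbitrary, and let $\eta=n^{-\ell}$ with $\frac12<\ell<1$. For every fixed $t$,*
$$\sup_D\big|f_t-f^{\rm init}-\mathcal I\big(f_t(\mathcal X)-f^{\rm init}(\mathcal X)\big)\big|=O_p\Big(\frac1{n\eta}+\sqrt n\,\eta\Big).$$

The same interpolant also appears with a constant learning rate of order $1/n$ and no offset. Consider AdamW (Loshchilov and Hutter, 2019) under ASI, with $\tau_t\equiv1$ and $\eta=\bar\eta/n$. At each step the output weights $a_i$ are multiplied by $1-\bar\eta\lambda$ before the Adam update is added. The gradients are computed from labels perturbed by fresh $\mathcal N(0,\sigma^2I)$ noise.

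**Theorem 5 (AdamW).** *For all $y\in\mathbb R^M$, $\bar\eta>0$, $\beta_1\in[0,1)$ and $\delta>0$,*
$$\lim_{\sigma,\lambda\downarrow0}\ \limsup_{\beta_2\uparrow1}\ \limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \mathbb P\Big(\sup_D\Big|\frac1T\sum_{t<T}f_t-\mathcal Iy\Big|>\delta\Big)=0.$$

### 3.3 Discussion of the Main Results

**Interpretation.** For gradient descent, Jin and Montúfar (2023) found $\zeta(x)=\int|W|^3p(W,-Wx)\,dW$. Formula (3) differs from this in two ways. One power of $|W|$ is lost, because Adam ignores the scale of a feature. More importantly, each unit is discounted by its total weighted activation on the training set. Units that see few data points therefore become cheap to use.

As a result, the curvature penalty $1/\zeta$ depends on the training inputs and vanishes at both ends of $S$. The solution is no longer forced to have zero curvature there. The limit is linear in the labels and does not depend on $\beta_1$, $\beta_2$ or $\ell$.

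**Generalization results.** The natural boundary conditions of gradient descent reduce accuracy near the ends of the data. Adam's penalty avoids this, and the rate improves.

**Theorem 6 (Faster rate than gradient descent).** *Let the inputs be equispaced with $x_1=-1$ and $x_M=1$, and let $y_j=g_0(x_j)$ with $g_0\in C^4[-1,1]$. Use ASI and the initialization of Proposition 2(b). Let $g_{\rm Adam}=h^*+ux+v$ be the predictor from Theorem 1. Let $g_{\rm GD}$ be its counterpart for gradient descent, the natural cubic spline. Then, as $M\to\infty$,*
$$\|g_{\rm Adam}-g_0\|_{L^2(S)}^2=O(M^{-6}),$$
*whereas $\|g_{\rm GD}-g_0\|_{L^2(S)}^2=\Omega(M^{-5})$ unless $g_0''(1)=g_0''(-1)=0$.*

**Strategy of the proof.** The first step raises every live output weight by exactly $\eta$. The residual then equals $n\eta\,m$ up to a bounded term. Without that term, the gradient histories of all output weights would be proportional. Adam would move them identically, following a scalar orbit that does not depend on the data.

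We show that this orbit decays (Proposition 7) and is stable (Theorem 8). To first order around it, every update is a linear function of $\psi(w_i)$. This supplies the fixed subspace that Adam lacks in general. Lemma 10 controls the hidden layer, and Proposition 11 gives the function space form. Theorem 5 has a separate proof by averaging.

**Related works.** Spline descriptions of gradient descent are due to Williams et al. (2019), Heiss et al. (2019), and Jin and Montúfar (2023). Liang and Montúfar (2025) treat mirror flow. We take the linear adjustment and the passage to the Radon domain from Jin and Montúfar.

Wilson et al. (2017) observed that adaptive methods move all coordinates in step on least squares problems satisfying $X\,{\rm sign}(X^Ty)\propto y$. Our reference orbit is an instance of their observation. Our contribution is to show that a large step places arbitrary labels close to such an orbit, and to identify the resulting limit. Gunasekar et al. (2018) showed that the bias of non-Euclidean and adaptive methods can depend on the step size. Ghane et al. (2026) bound the distance between the limit of a simplified Adam update and that of gradient descent.

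For classification, Adam has a bias towards $\ell_\infty$ margins (Zhang et al., 2024; Gronich and Vardi, 2026). Under label noise it reduces a function of the Hessian (Li et al., 2025), which is constant for a linear model. Xie and Li (2024) proved that limits of AdamW are KKT points of the loss on an $\ell_\infty$ ball. Every interpolant in that ball satisfies their condition, while Theorem 5 identifies a single one.

Cohen et al. (2025) argued heuristically that RMSProp at the edge of stability learns a diagonal matrix of small trace dominating the Hessian. For a Hessian with nonnegative entries, the matrix of least trace consists of the row sums, which are our weights. Theorem 5 agrees with their prediction. The same weights serve as a preconditioner in tomography (Erdoğan and Fessler, 1999).

## 4. Wide Networks and Parameter Space

### 4.1 A Scalar Orbit

Put $\nu=\sqrt{\beta_2}$. For a scalar or vector sequence $g$, let
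$$p_t(g)=(1-\beta_1)\sum_{k\le t}\beta_1^{t-k}g_k,\qquad \|g\|_t^2=\sum_{k\le t}\nu^{-2k}|g_k|^2,$$
and let $\langle\cdot,\cdot\rangle_t$ be the associated weighted product. The Adam step is $-\eta F_t(g)$, where
$$F_t(g)=\kappa_t\frac{p_t(g)}{\|g\|_t},\qquad\kappa_t=\frac{\tau_t\|1\|_t}{1-\beta_1^{t+1}}.$$
In particular $F_0(g)={\rm sign}(g_0)$. Define the *scalar orbit* and its effective step size by
$$s_0=0,\qquad s_1=1,\qquad s_{t+1}=s_t-F_t(s),\qquad\gamma_t=\kappa_t/\|s\|_t\qquad(t\ge1).$$

We call $(\beta_1,\beta_2,(\tau_t))$ *admissible* if:

1. $|s_t|\le C\nu_0^t$ for some $C$ and some $\nu_0\in(\beta_1,\nu)$;
2. $\sum_t|\gamma_t-\gamma_\infty|<\infty$ for some $0<\gamma_\infty<2(1+\beta_1)/(1-\beta_1)$.

These conditions involve neither the data nor the network. We prove Theorems 1 and 3 for all admissible hyperparameters.

**Proposition 7.** *The hyperparameters (2) are admissible.*

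The proof is in Appendix A. Admissibility implies that $\|s\|_t$ and $\kappa_t$ are bounded. Since $\beta_1<\nu$, the Cauchy–Schwarz inequality gives $|p_t(g)|\le C\nu^t\|g\|_t$. Therefore
$$|F_t(g)|\le C\nu^t,\qquad|F_t(g)-F_t(g')|\le C\nu^t\min\Big\{1,\frac{\|g-g'\|_t}{\|g\|_t}\Big\}.\tag{5}$$
For arbitrary hyperparameters, (5) holds on any fixed time horizon.

### 4.2 Implicit Bias for Nonnegative Features

In the next theorem, $\pi$ is any probability measure on feature vectors $\phi\in\mathbb R^M_{\ge0}$. The quantities $m,\psi,K$ are defined from $\pi$ as in (1).

**Theorem 8 (Stability of the scalar orbit).** *Let the hyperparameters be admissible, and suppose $c_0\le m_j\le1/c_0$ and $K\succeq c_0I$ for some $c_0>0$. Let $r_t\in\mathbb R^M$ be a sequence such that $r_0$ has negative entries and $|r_0|\le\varepsilon$. Put $\delta_t=r_t-s_tm$. Suppose that*
$$\Big|r_{t+1}-r_t+\int\phi\,F_t(\langle\phi,r\rangle)\,d\pi\Big|\le\varepsilon\nu^t\quad\text{whenever }\|\delta\|_t\le c_0/2.\tag{6}$$
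*There are $\nu_1\in(\nu,1)$ and $C$, depending only on $c_0$, $M$ and the hyperparameters, with the following property. If $\varepsilon(\nu_1/\nu)^t\le1/C$, then $\|\delta\|_t\le c_0/2$ and $|\delta_t|\le C\varepsilon\nu_1^t$, and there is $z_t\in\mathbb R^M$ with*
$$\big|F_t(\langle\phi,r\rangle)-\langle\psi,z_t\rangle\big|\le C\varepsilon^2(\nu_1^2/\nu)^t\quad\text{for all }\phi\in\mathbb R_{\ge0}^M.\tag{7}$$
*For arbitrary hyperparameters the same holds on any fixed horizon, with $C$ depending on the horizon.*

The proof is in Appendix B. One consequence covers a linear layer on top of any fixed ReLU network.

**Corollary 9 (Least squares with nonnegative features).** *Let $\Phi\in\mathbb R_{\ge0}^{M\times n}$ have rank $M$ and no zero column, and let $y$ have positive entries. Run Adam with admissible hyperparameters on $|\Phi a-y|^2$, starting from $a=0$. As $\eta\to\infty$, its limit is within $O(\eta^{-c})$, for some $c>0$, of the solution of*
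$$\min_a\sum_i(\Phi^T\Phi\mathbf 1)_i\,a_i^2\quad\text{subject to}\quad\Phi a=y.$$

### 4.3 Training Both Layers

Let $w_i$ denote the initial hidden parameters, and let $\pi_n$ be the empirical law of the $\phi(w_i)$. Define $m_n,\psi_n,k_n,K_n$ by (1) with empirical averages. Put
$$N=n\eta,\qquad r_t=\frac{f_t(\mathcal X)-y}N,\qquad\delta_t=r_t-s_tm_n.$$
Fix $c_0>0$ such that $2c_0\le m_j\le1/(2c_0)$ and $K\succeq2c_0I$.

**Lemma 10 (The hidden layer is negligible).** *Let $\eta=n^{-\ell}$ with $\frac12<\ell<1$. For admissible hyperparameters, uniformly over $x\in D$ and over all $t$ with $\|\delta\|_t\le c_0/2$,*
$$f_{t+1}(x)-f_t(x)=-\eta\sum_i\phi_x(w_i)\,F_t(\langle\phi(w_i),r\rangle)+\nu^t\,O_p(\sqrt n\,\eta).$$
*For arbitrary hyperparameters this holds on any fixed horizon.*

Appendix C proves the lemma and deduces Theorem 3(a), Theorem 4 and Corollary 9.

## 5. Implicit Bias in Function Space

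It remains to describe the operator $\mathcal I$. Given $\tilde y\in\mathbb R^M$, choose $z,u,v$, linearly in $\tilde y$, such that
$$(Kz)_j+\langle u,x_j\rangle+v=\tilde y_j,\qquad\sum_jz_j=0,\qquad\sum_jz_jx_j=0.\tag{8}$$
These are the normal equations for fitting an affine function to $\tilde y$ in the norm given by $K^{-1}$, so a solution exists.

**Proposition 11.** *If $q>0$ almost everywhere on $H$, then $h^*=\langle k(\cdot),z\rangle$ has the form (4). It is the unique minimizer of $\int_H\alpha^2/\zeta$ among functions of that form with the same values on $\mathcal X$.*

Take $\tilde y=y-f^{\rm init}(\mathcal X)$ and apply Theorem 3(a) to the adjusted labels. This gives Theorem 3(b) and, for $d=1$, Theorem 1. The details are in Appendix D.

## 6. Conclusion

At large learning rates, Adam on a wide shallow ReLU network selects a spline. Its curvature penalty is an explicit function of the initialization and the training inputs. The penalty differs from that of gradient descent enough to change the rate of generalization for smooth targets.

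The results have several limits. The data are fixed as the width grows, gradients are full-batch, and the hidden layer barely moves. We verified admissibility only for (2), although Theorem 4 covers every schedule. Theorem 5 needs label noise, decays only the output weights, and takes its limits in a fixed order. Plain Adam with small steps remains open. So do deep networks, whose tangent features need not have a constant sign.

## Appendix A. Proof of Proposition 7

Write $\beta=\beta_1$ and $\alpha=1-\beta$. Under (2), $\kappa_t=1/(1-\beta^{t+1})$. Hence $c_t:=\alpha\gamma_t$ is nonincreasing, and $c_1\le1/(1+\beta)$.

Put $u_t=p_t(s)/\alpha$. Then $s_t=u_t-\beta u_{t-1}$ and $s_{t+1}=s_t-c_tu_t$ for $t\ge1$, so
$$u_{t+1}=(1+\beta-c_t)u_t-\beta u_{t-1},\qquad u_0=0,\quad u_1=1.$$
We use the Turán form of this recurrence, a classical tool for orthogonal polynomials. With $\bar c=(1+\sqrt\beta)^2$, it is
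$$Q_t(c)=u_t^2-(1+\beta-c)u_tu_{t-1}+\beta u_{t-1}^2=(u_t+\sqrt\beta\,u_{t-1})^2-(\bar c-c)u_tu_{t-1}.$$
The recurrence gives $Q_{t+1}(c_t)=\beta Q_t(c_t)$. The second expression shows that $Q_t(c)/(\bar c-c)$ is nondecreasing in $c<\bar c$. Also $Q_1\equiv1$, and $\bar c\ge6c_1$ because $\beta\ge3/4$. It follows that
$$Q_{t+1}(c_t)\le\frac{\bar c}{\bar c-c_1}\,\beta^t\le\frac65\,\beta^t.$$
Substituting $u_{t+1}=s_{t+1}+\beta u_t$ and completing the square gives
$$Q_{t+1}(c)=s_{t+1}^2+(c-\alpha)s_{t+1}u_t+c\beta u_t^2\ge\Big(1-\frac{(c-\alpha)^2}{4\beta c}\Big)s_{t+1}^2.$$

We now show by induction that $s_t^2\le2\beta^{t-1}$. If this holds up to time $t$, then $\|s\|_t^2\le2/(\beta_2-\beta)\le4/\alpha$. Hence $\alpha^{3/2}/2\le c_t\le1/(1+\beta)$.

The function $(c-\alpha)^2/(4\beta c)$ is convex in $c$. At the left endpoint it is at most $\sqrt\alpha/(2\beta)\le1/3$. At the right endpoint it equals $\beta^3/(4(1+\beta))\le1/8$. Thus $s_{t+1}^2\le\frac32\cdot\frac65\beta^t\le2\beta^t$, which completes the induction.

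Condition 1 therefore holds with $\nu_0=\sqrt{\beta_1}$. Both $\kappa_t$ and $\|s\|_t$ converge geometrically, and $0<\gamma_\infty\le1$. This gives condition 2. ∎

## Appendix B. Proof of Theorem 8

**Linearization.** Let $t\ge1$ and $\|\delta\|_t\le c_0/2$. For $\phi\neq0$,
$$\langle\phi,r\rangle=\langle\phi,m\rangle\,\big(s+\langle\psi,\delta\rangle\big).$$
Nonnegativity of $\phi$ gives $|\psi|\le1/c_0$. Hence $\|\langle\psi,\delta\rangle\|_t\le\frac12\le\frac12\|s\|_t$.

The map $F_t$ is invariant under positive scaling, and $\langle\psi,m\rangle=1$. Expanding $1/\|\cdot\|_t$ around $s$ therefore gives
$$F_t(\langle\phi,r\rangle)=\langle\psi,z_t\rangle+O(E_t),\tag{9}$$
where
$$z_t=F_t(s)\,m+\gamma_tp_t(\delta)-\gamma_tp_t(s)\frac{\langle s,\delta\rangle_t}{\|s\|_t^2},\qquad E_t=|p_t(\delta)|\,\|\delta\|_t+|p_t(s)|\,\|\delta\|_t^2.$$
For $\phi=0$, (9) is trivial. For $t=0$ it holds with $z_0=-m$ and $E_0=0$, because $r_0$ has negative entries.

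Insert (9) into (6) and use $Km=m$. This yields $|\delta_1|\le2\varepsilon$ and, for $t\ge1$,
$$\delta_{t+1}=\delta_t-\gamma_\infty Kp_t(\delta)+h_t,\tag{10}$$
$$|h_t|\le C\big(|\gamma_t-\gamma_\infty|\,|p_t(\delta)|+|p_t(s)|\,\|\delta\|_t+E_t+\varepsilon\nu^t\big).$$

**The unperturbed system.** The matrix $K$ has nonnegative entries and a positive eigenvector with eigenvalue 1. Its eigenvalues therefore lie in $[c_0,1]$.

Without $h_t$, equation (10) is a linear system for $(\delta_t,p_{t-1}(\delta))$. For an eigenvalue $\lambda$ of $K$, its characteristic polynomial is
$$X^2-\big(1+\beta_1-(1-\beta_1)\gamma_\infty\lambda\big)X+\beta_1.$$
By condition 2, both roots lie in the open unit disk. By compactness of $[c_0,1]$, the $j$-th power of the system matrix has norm at most $C\nu_1^j$ for some $\nu_1\in(\nu,1)$.

**Induction.** Let $B_t=\max_{k\le t}\nu_1^{-k}|\delta_k|$. Then
$$|p_t(\delta)|\le C\nu_1^tB_t,\qquad\|\delta\|_t\le C(\nu_1/\nu)^tB_t,\qquad|p_t(s)|\le C\nu_0^t.$$
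In particular $E_t\le C(\nu_1^2/\nu)^tB_t^2$.

Suppose that $\sum_{k\le t}(\nu_1/\nu)^kB_k\le c_1$, where the constant $c_1\le1$ is small enough to imply $\|\delta\|_t\le c_0/2$. Variation of constants in (10) gives
$$B_{t+1}\le C\varepsilon+C\sum_{k=1}^t\Big(|\gamma_k-\gamma_\infty|+(\nu_0/\nu)^k+(\nu_1/\nu)^kB_k\Big)B_k.$$
The terms in parentheses have a bounded sum. The discrete Gronwall inequality gives $B_{t+1}\le C'\varepsilon$, with $C'$ independent of $t$ and $\varepsilon$.

The supposition thus persists as long as $\varepsilon(\nu_1/\nu)^t$ stays below a small constant. The bounds on $\delta$ follow, and (9) gives (7).

On a fixed horizon no stability is needed. All coefficients are bounded there, so (6) and (9) give $|\delta_{t+1}|\le C(\varepsilon+\max_{k\le t}|\delta_k|)$. Hence $\delta_t=O(\varepsilon)$ and $E_t=O(\varepsilon^2)$. ∎

## Appendix C. Proofs for Wide Networks

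### C.1 Initialization

Outside an event of arbitrarily small probability, the following hold for some $C$ and all large $n$:
$$\sum_i|a_i|\le C\sqrt n,\qquad\sum_i|w_i|\le Cn,\qquad\omega+|f^{\rm init}(\mathcal X)-y|\le C,$$
$$\sum_{i\text{ live}}|w_i|\min\Big\{1,\frac\eta{|\phi(w_i)|}\Big\}\le Cn\eta\log^2n,\tag{11}$$
$$|m_n-m|+\sup_D|k_n-k|\le Cn^{-1/2}.\tag{12}$$

The first line follows from Markov's inequality. For (11), sub-Gaussian tails give $\max_i|w_i|\le C\log n$. The bounded densities give $\mathbb E\min\{1,\eta/|\langle\mathcal W,x_j\rangle+\mathcal B|\}\le C\eta\log n$ for each $j$.

For (12), the bound on $m_n$ follows from Chebyshev's inequality. By nonnegativity, $\psi_n=(1+O(n^{-1/2}))\psi$ uniformly in $\phi$. Symmetrization and the contraction inequality then bound the expectation of $\sup_D|n^{-1}\sum_i\phi_x(w_i)\psi(w_i)-k(x)|$ by $Cn^{-1/2}$. Under ASI we apply these arguments to one unit of each pair.

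The rest of this appendix is deterministic on this event. It therefore also applies to random labels of size $O_p(1)$, such as the adjusted ones.

### C.2 Proof of Lemma 10

By (5), each parameter moves by at most $C\eta\nu^t$ at step $t$, and by at most $C\eta$ in total. This holds for any convention for the derivative of the ReLU at zero. Almost surely, units that are not live have strictly negative preactivations on $\mathcal X$, so they never move.

The updates of the hidden layer and the output bias change $f$ on $D$ by at most $C(\sqrt n+n\eta)\eta\nu^t$. The updates of the output weights contribute
$$-\eta\sum_i\phi_x(w_{i,t})F_t(g_i),\qquad g_{i,k}=\langle\phi(w_{i,k}),r_k\rangle,$$
where $w_{i,k}$ is the hidden parameter at time $k$. Replacing $\phi_x(w_{i,t})$ by $\phi_x(w_i)$ costs at most $Cn\eta^2\nu^t$.

It remains to replace $g_i$ by $\langle\phi(w_i),r\rangle$. For $t=0$ the two agree. For $t\ge1$ and a live unit,
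$$\|g_i-\langle\phi(w_i),r\rangle\|_t\le C\eta\|r\|_t\le C'\eta,\qquad\|\langle\phi(w_i),r\rangle\|_t\ge\tfrac12\langle\phi(w_i),m_n\rangle\ge\tfrac{c_0}2|\phi(w_i)|.$$
By (5) and (11), the replacement costs at most $Cn\eta^2\nu^t\log^2n$. Since $\sqrt n\,\eta\log^2n\to0$, all the errors are $O(\sqrt n\,\eta\,\nu^t)$. ∎

### C.3 Proofs of Theorem 3(a), Theorem 4 and Corollary 9

Evaluate Lemma 10 on $\mathcal X$ and divide by $N$. This gives (6) for $\pi_n$, with $\varepsilon=C/N$.

The offset changes the initial function by $-\omega\langle k_n,m_n\rangle$. Now sum Lemma 10 over $t<T$ and apply (7). Provided $\varepsilon(\nu_1/\nu)^T$ is small, we obtain $z\in\mathbb R^M$ with
$$\sup_D|f_T-f^{\rm init}-\langle k_n,z\rangle|\le C\Lambda_T,\qquad\Lambda_T=\frac{(\nu_1/\nu)^T}N+\sqrt n\,\eta.$$
Put $Y_T=f_T(\mathcal X)-f^{\rm init}(\mathcal X)$. Evaluating on $\mathcal X$ shows that $z=K_n^{-1}Y_T+O(\Lambda_T)$. With (12),
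$$\sup_D|f_T-f^{\rm init}-\mathcal IY_T|\le C\big(\Lambda_T+n^{-1/2}|Y_T|\big).\tag{13}$$
For fixed $T$ we have $|Y_T|\le CN$, and Theorem 4 follows.

Now assume admissibility. The parameters converge by (5). Let $T$ be the least integer with $N\nu^T\le\nu_1^{T/2}$, and put $\Delta=\nu_1^{T/2}$. Then $\Delta$ is of the order of a negative power of $N$, and
$$N\nu^T\asymp\Delta,\qquad(\nu_1/\nu)^T/N\asymp\Delta.$$
So Theorem 8 applies up to time $T$, and $\Lambda_T\le C\Delta+\sqrt n\,\eta$. The residual at that time satisfies
$$|f_T(\mathcal X)-y|\le N\big(|s_T|\,|m_n|+|\delta_T|\big)\le C(N\nu_0^T+\nu_1^T)\le C'\Delta.$$
By (5), all later steps together change $f$ on $D$ by at most $CN\nu^T\le C\Delta$. Combining these estimates with (13) proves Theorem 3(a), with error $O(\Delta+\sqrt n\,\eta)$.

For Corollary 9, let $\pi$ be uniform on the columns $\phi_i$ of $\Phi$. Then (6) holds with left side zero. With the same choice of $T$, the limit satisfies $a_i=\langle\psi_i,z\rangle+O(\Delta)$ for some $z$, and $\Phi a=y+O(\Delta)$. Since $\langle\phi_i,m\rangle=(\Phi^T\Phi\mathbf 1)_i/n$, these are the Lagrange equations of the stated problem up to $O(\Delta)$. That linear system is nonsingular. ∎

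## Appendix D. Proofs for the Function Space Description

**Proof of Proposition 11.** Let $R(V,c)=\sum_jz_j[\langle V,x_j\rangle-c]_+$. By (8),
$$R(V,c)-R(-V,-c)=\sum_jz_j(\langle V,x_j\rangle-c)=0.$$
So $R$ is even, and it therefore vanishes outside $H$. Homogeneity of the ReLU gives
$$h^*(x)=\int_H\frac{Rq}P\,[\langle V,x\rangle-c]_+\,dV\,dc.$$
The density $Rq/P$ is integrable because $|R|/P\le\max_j|z_j|/m_j$. Its odd part contributes an affine function, and its even part is $\alpha^*=R\zeta/2$. As $R$ is bounded, $\int_H(\alpha^*)^2/\zeta$ is finite.

Let $h$ have the form (4) and agree with $h^*$ on $\mathcal X$. By (8),
$$0=\sum_jz_j\big(h(x_j)-h^*(x_j)\big)=\int_H(\alpha-\alpha^*)R=2\int_H\frac{(\alpha-\alpha^*)\alpha^*}\zeta.$$
Hence $\int_H\alpha^2/\zeta=\int_H(\alpha^*)^2/\zeta+\int_H(\alpha-\alpha^*)^2/\zeta$, and every minimizer has $\alpha=\alpha^*$. Two minimizers thus differ by an affine function vanishing on $\mathcal X$. If the inputs affinely span $\mathbb R^d$, that function is zero. Otherwise uniqueness, here and in Theorem 3(b), is understood modulo such functions. ∎

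**Proof of Theorem 1.** For $d=1$, the pair $(\mathcal W,-\mathcal B/\mathcal W)$ has density $|W|p(W,-Wx)$. Hence $q(\pm1,\pm x)=q_\pm(x)$ and $P(\pm1,\pm x)=P_\pm(x)$.

A function of the form (4) has $h''(x)=2\alpha(1,x)$, and every $h\in C^2(S)$ arises in this way. The objective becomes $\frac12\int_S(h'')^2/\zeta$. Writing $R(x)=R(1,x)$, we have
$$(h^*)''=R\,\zeta=q_+\frac R{P_+}+q_-\frac R{P_-}.\tag{14}$$
The function $R$ is continuous, piecewise linear, and zero at $x_1$ and $x_M$. So $R/P_+$ is constant on the last interval, and $R/P_-$ is constant on the first. Thus $h^*\in C^2(S)$. The theorem now follows from Theorem 3(a) and Proposition 11. ∎

**Proof of Proposition 2.** The formulas for $q_\pm$ and $m_j$ are direct integrations. Between consecutive inputs, $P_\pm$ is affine and nonconstant. Hence $R/P_\pm$ is a linear combination of $1$ and $1/P_\pm$. Integrating (14) twice gives the last claim. ∎

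## Appendix E. Proof of Theorem 6

Let $h$ be the mesh size and $\delta(x)=1-|x|$. Multiply $P_\pm$ by $h$, and normalize the penalty to
$$\rho=\frac{P_+P_-}{P_++P_-}\propto\frac1\zeta.$$
Since $m_j\asymp1$, we have
$$P_\pm\asymp(1\mp x)(1\mp x+h),\qquad|P_\pm'|\lesssim1\mp x+h,\qquad P_++P_-\asymp1.$$
The functions $P_\pm$ are affine on each cell. Thus $\rho\asymp\delta(\delta+h)$, and $|(\rho g_0'')''|\lesssim\delta+h$ inside each cell.

Let $L$ be the piecewise linear interpolant of $\rho g_0''$. Then $|\rho g_0''-L|\lesssim(\delta+h)\,h\min(\delta,h)$, which gives
$$\int_S\frac{(\rho g_0''-L)^2}\rho\lesssim h^4.$$

The error $e=g_0-g_{\rm Adam}$ vanishes at the inputs. Integration by parts shows that $e''$ is orthogonal to every continuous piecewise linear function on the mesh that vanishes at $\pm1$. Both $L$ and, by (14), $\rho g_{\rm Adam}''$ are such functions. Hence
$$\int_S\rho\,(e'')^2=\int_Se''\,(\rho g_0''-L).$$
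The Cauchy–Schwarz inequality now gives $\int_S\rho\,(e'')^2\lesssim h^4$.

On a cell $J$, the Green's function of the second derivative gives $|e|\le\int_J\min(\delta,h)\,|e''|$. Since $\min(\delta,h)^2\lesssim\rho$, we get $e^2\lesssim h\int_J\rho\,(e'')^2$ on $J$. Integrating and summing over the cells yields $\|e\|_{L^2}^2\lesssim h^6$.

The lower bound is the classical boundary effect of natural splines. Suppose $g_0''(1)\ne0$. On the last cell, subtract from $g_{\rm GD}$ the cubic Taylor polynomial of $g_0$ at 1. The result is a cubic with second derivative $-g_0''(1)$ at 1. By scaling, its $L^2$ norm on the cell is at least a constant times $h^{5/2}$. The Taylor remainder has norm $O(h^{9/2})$ there. The other endpoint is symmetric. ∎

## Appendix F. Proof of Theorem 5

Put $\chi=1-\bar\eta\lambda\in(0,1)$ and $\epsilon=1-\beta_2$. Until Step 6, $\sigma$ and $\lambda$ are fixed and $\epsilon$ is small.

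**Step 1: infinite width.** On a fixed horizon, every Adam step has size $O(1/n)$. Under ASI, the initial output weights, the movement of the hidden layer and the output bias therefore contribute $O_p(n^{-1/2})$ to $f_t$.

The normalized update of an output weight is a bounded function of its gradient history. It is continuous wherever the first gradient is nonzero. Because of the noise, that gradient is almost surely nonzero for almost every live $w$.

By induction on $t$ and the law of large numbers, $f_t$ converges in probability, uniformly on $D$, to the solution of
$$f_0=0,\qquad f_{t+1}(x)=\chi f_t(x)-\bar\eta\,\mathbb E_\mu[\phi_xu_t],\qquad u_t=\iota_t\frac{\langle\phi,p_t\rangle}{(\phi^T\Sigma_t\phi)^{1/2}}.\tag{15}$$
Here $\iota_t\to1$ is the bias correction, $r_t=f_t(\mathcal X)-y$, and $e_t=r_t+\sigma\xi_t$ with independent standard Gaussian $\xi_t$. The moments, started at zero, are
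$$p_t=\beta_1p_{t-1}+(1-\beta_1)e_t,\qquad\Sigma_t=\beta_2\Sigma_{t-1}+\epsilon\,e_te_t^T.$$
From now on we study (15). For $\Sigma\succ0$, put
$$d_\Sigma=(\phi^T\Sigma\phi)^{1/2},\qquad k_\Sigma(x)=\mathbb E_\mu[\phi_x\phi/d_\Sigma],\qquad K_\Sigma=\mathbb E_\mu[\phi\phi^T/d_\Sigma].$$

**Step 2: bounds uniform in $\beta_2$.** Fix a live $w$, and let $g_t=\langle\phi,e_t\rangle$ and $v_t=\phi^T\Sigma_t\phi$. We use the standard inequalities (see Défossez et al., 2022)
$$|u_t|\le\sum_{k\le t}(\beta_1/\nu)^{t-k}\frac{|g_k|}{\sqrt{v_k}},\qquad\epsilon\,\frac{g_t^2}{v_t}\le\log\frac{v_t}{\beta_2v_{t-1}}\quad(t\ge1).$$
The first follows from $v_t\ge\beta_2^{t-k}v_k$, and the second from $1-x\le-\log x$.

For fixed $\beta_2$, the sequences $u_t$ and $r_t$ are bounded. Also $g_0/|\phi|$ is Gaussian with variance $\sigma^2$. So $\mathbb E\log(v_T/v_0)$ is bounded above, uniformly in $T$ and $w$. Telescoping and Young's convolution inequality give
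$$\limsup_{T\to\infty}\ \sup_w\frac1T\sum_{t<T}\mathbb Eu_t^2\le C,$$
with $C$ independent of $\beta_2$. The same kind of bound follows for $|r_t|^2$, $|p_t|^2$, ${\rm tr}\,\Sigma_t$ and $\sup_D|\mathbb E_\mu[\phi_xu_t]|^2$.

Finally, drop the terms $r_kr_k^T$ from $\Sigma_t$. What remains is $\sigma^2(1-\beta_2^{t+1})I$ plus a weighted martingale sum. The time average of its mean square is $O(\epsilon)$.

**Step 3: the frozen system.** Take any sequence $\beta_2\to1$, with $T\to\infty$ fast enough that the bounds of Step 2 apply and $\epsilon T\to\infty$. We also require $|\iota_k-1|\le\epsilon$ for all $k\ge\sqrt T$.

Let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of the noise. Along a subsequence, $\big(\Sigma_{t-1},(r_{t+j},p_{t+j-1},\xi_{t+j})_{j\ge0}\big)$ converges in law. The limit has these properties:

- $\Sigma\succeq\sigma^2I$;
- the noise is independent of $\Sigma$ and of the initial state;
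- the law of $(\Sigma,r_j,p_{j-1})$ does not depend on $j$;
- $r_{j+1}=\chi r_j-\bar\eta\lambda y-\bar\eta K_\Sigma p_j$, and $p_j$ obeys the same recursion as before.

Without noise, this linear system has the equilibrium $r=p=\bar r:=-\lambda(K_\Sigma+\lambda)^{-1}y$. Along an eigenvector of $K_\Sigma$ with eigenvalue $\varkappa$, the coordinate $Z_j$ of $r_j-\bar r$ satisfies
$$Z_{j+1}=(\chi+\beta_1-c)Z_j-\chi\beta_1Z_{j-1}-c\sigma\xi_j,\qquad c=\bar\eta(1-\beta_1)\varkappa.$$
This autoregression is stable exactly when
$$\varkappa<\varkappa_*:=\frac{(1+\chi)(1+\beta_1)}{\bar\eta(1-\beta_1)}.$$
Otherwise $Z_j$ is conditionally Gaussian with diverging variance, which contradicts stationarity. Thus $\Sigma$ lies almost surely in the open set $\mathcal S=\{\Sigma\succ0:K_\Sigma\prec\varkappa_*I\}$.

By the Yule–Walker equations, the stationary second moment of $e_j$ is
$$\Gamma(\Sigma)=\bar r\bar r^T+\sigma^2G'(K_\Sigma),\qquad G'(\varkappa)=1+\frac{1+\chi\beta_1}{1-\chi\beta_1}\cdot\frac{\varkappa^2}{(\lambda+\varkappa)(\varkappa_*-\varkappa)}.$$
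We normalize $G(0)=0$. Note that $G(\varkappa)\to\infty$ as $\varkappa\uparrow\varkappa_*$.

**Step 4: the averaged flow.** Consider $\dot\Sigma=\Gamma(\Sigma)-\Sigma$ on $\mathcal S$, and let
$$\Psi(\Sigma)=\mathbb E_\mu d_\Sigma-\lambda^2y^T(K_\Sigma+\lambda)^{-1}y+\sigma^2\,{\rm tr}\,G(K_\Sigma).$$
The gradient of the last two terms with respect to $K_\Sigma$ is $\Gamma$. Hence
$$\dot\Psi=\mathbb E_\mu\Big[\frac{\phi^T\dot\Sigma\phi}{2d_\Sigma}\Big(1-\frac{\phi^T\Gamma\phi}{d_\Sigma^2}\Big)\Big]=-\mathbb E_\mu\frac{(\phi^T\dot\Sigma\phi)^2}{2d_\Sigma^3}.\tag{16}$$
We have $\Gamma\succeq\sigma^2I$, and $\mathbb E_\mu d_\Sigma\gtrsim\|\Sigma\|^{1/2}$ by linear independence. The middle term of $\Psi$ is bounded, and $G$ diverges at $\varkappa_*$. So orbits starting in a compact subset of $\mathcal S$ stay in a compact subset.

**Step 5: averaging.** We claim that the limit law of $\Sigma$ is invariant under this flow. Start the process with $\Sigma$ in a compact subset of $\mathcal S$ and with $(r,p)$ bounded. Run it for $\lfloor\tau/\epsilon\rfloor$ steps, stopping if $\Sigma$ leaves a compact neighborhood in $\mathcal S$ of the orbits.

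With probability tending to one, all noise vectors have norm at most $L=\log(1/\epsilon)$. The frozen system contracts a norm that depends smoothly on $\Sigma$, given by the discrete Lyapunov equation. By induction, $|(r,p)|\le CL$ and $\Sigma$ changes by $O(\epsilon L^2)$ per step.

Split time into blocks of length $\lfloor\epsilon^{-1/2}\rfloor$. Within a block, $(r,p)$ differs by $O(\epsilon^{1/2}L^3)$ from the frozen system with the same start and noise. For that system, the block average of $ee^T$ differs from $\Gamma(\Sigma)$ by $o(1)$ in conditional $L^1$ norm, uniformly.

Thus $\Sigma$ follows an Euler scheme for the flow, with total error $o(1)$ in probability. By Gronwall's inequality it tracks the flow up to time $\tau$ and is not stopped, with probability tending to one.

By Step 3, the starting conditions hold at time $t$ with probability arbitrarily close to one. The laws of $t$ and $t+\lfloor\tau/\epsilon\rfloor$ differ by $o(1)$ in total variation. This proves the claim.

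Invariance and (16) force $\dot\Psi=0$ almost surely. Therefore $\Sigma$ lies in
$$\mathcal Z=\{\Sigma\in\mathcal S:\ \phi^T\Sigma\phi=\phi^T\Gamma(\Sigma)\phi\quad\mu\text{-almost everywhere}\}.$$

By (15), the time average of $f_t$ equals that of $-\lambda^{-1}\mathbb E_\mu[\phi_xu_t]$, up to $o(1)$ in $L^1$. Average the latter first over $J$ consecutive steps. This block average converges in law to $-\lambda^{-1}\langle k_\Sigma,J^{-1}\sum_{j<J}p_j\rangle$. As $J\to\infty$, that tends to $\langle k_\Sigma,(K_\Sigma+\lambda)^{-1}y\rangle$. Step 2 provides uniform integrability for both limits, so
$$\limsup_{\beta_2\uparrow1}\ \limsup_{T\to\infty}\ \mathbb E\sup_D\Big|\frac1T\sum_{t<T}f_t-\mathcal Iy\Big|\le\sup_{\Sigma\in\mathcal Z}\ \sup_D\big|\langle k_\Sigma,(K_\Sigma+\lambda)^{-1}y\rangle-\mathcal Iy\big|.\tag{17}$$

**Step 6: vanishing noise and decay.** Let $\Sigma\in\mathcal Z$. Replacing $\Sigma$ by $\Gamma(\Sigma)$ does not change $d_\Sigma$, so we may assume $\Sigma=\Gamma(\Sigma)$. Put $A=\mathbb E_\mu d_\Sigma={\rm tr}(K_\Sigma\Sigma)$. Then
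$$0\le\varkappa_*\,{\rm tr}\,\Sigma-A\le\varkappa_*|\bar r|^2+C\sigma^2,\tag{18}$$
because $(\varkappa_*-\varkappa)G'(\varkappa)$ is bounded uniformly in $\lambda$. Moreover,
$$\frac{|m|^2}{\varkappa_*}\le A\le\sum_jm_j\sqrt{\Sigma_{jj}}\le|m|\sqrt{{\rm tr}\,\Sigma}.\tag{19}$$
The first inequality follows from $|m|^4=(\mathbb E_\mu\langle\phi,m\rangle)^2\le A\,m^TK_\Sigma m$. The second follows from $d_\Sigma\le\sum_j\phi_j\sqrt{\Sigma_{jj}}$, which uses $\phi\ge0$.

Since $|\bar r|\le|y|$, (18) and (19) show that ${\rm tr}\,\Sigma$ is bounded. So $K_\Sigma$ is bounded below by a positive multiple of $I$, and $\bar r=O(\lambda)$.

Let $\sigma,\lambda\to0$, so that $\varkappa_*\to\varkappa_0=2(1+\beta_1)/(\bar\eta(1-\beta_1))$. Consider any limit point $\Sigma^0$ of these matrices. By (18), it satisfies $A=\varkappa_0\,{\rm tr}\,\Sigma^0$. This forces equality throughout (19). Hence $\sqrt{\Sigma^0_{jj}}=m_j/\varkappa_0$, and $d_{\Sigma^0}=\langle\phi,m\rangle/\varkappa_0$ almost everywhere.

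Along the subsequence, $|d_\Sigma-d_{\Sigma^0}|\le o(1)|\phi|\le o(1)\langle\phi,m\rangle$. Therefore $k_\Sigma\to\varkappa_0k$ uniformly on $D$, and $K_\Sigma\to\varkappa_0K$. The right side of (17) tends to zero. Step 1 and Markov's inequality finish the proof. ∎
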